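\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\A{\mathcal{A}}
\def\eps{\varepsilon}

\begin{document}
\title{The Value of a Label for Sequence Detectors\\ with Unknown Prior Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of $N$ symbols is drawn from an arbitrary unknown prior and observed through a known memoryless channel. A detector for the whole sequence is to be learned from training data. We determine how many unlabeled samples are worth one labeled sample. If the class-conditional densities are linearly independent and have bounded likelihood ratios, every procedure that uses $n$ labeled samples can be matched, to within $\eps$ in probability of error and under all priors simultaneously, by one that uses $n\exp(O(N^{1/3}\log^{2/3}(1/\eps)))$ unlabeled samples. The order of the exponent is optimal in both $N$ and $\eps$. Inverting the channel would instead cost a factor exponential in $N$. The exponent is at most $N^{1/3+o(1)}$ for any two distinct densities and for finite constellations in Gaussian noise, and it is $O(\sqrt{N\log(1/\eps)})$ under linear independence alone, which is necessary. The main tool is an estimator of the block error probability of an arbitrary detector that uses channel outputs only. As a consequence, for all of the channels with exponent $N^{1/3+o(1)}$, the logarithms of the minimax sample sizes with and without labels agree through the dispersion term. On the binary symmetric channel, the unlabeled maximum likelihood estimate (MLE) of the prior needs exponentially more samples than this.
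\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} receiver often has an accurate model of its channel and no model of what is sent through it. The codebook may be unknown, or the transmitted symbols may depend on one another in an unknown way. The Bayes detector must then be learned, and two kinds of training data may be available:
\begin{enumerate}
\item labeled data, in which each received signal comes with the sequence that produced it;
\item unlabeled data, which consist of received signals alone.
\end{enumerate}
For a single binary hypothesis, Jiao, Zhang, and Nowak \cite{JZN} proved excess risk bounds of the same order for both kinds of data. The constants differ by a factor that depends on the separation of the two densities. For sequences of length $N$ there are exponentially many hypotheses, and their densities are exponentially close to being linearly dependent. The size of the factor then becomes the main question.

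We begin with notation. Let $\A$ be a finite alphabet with $|\A|\ge2$, and let $p_a$, $a\in\A$, be known probability densities with respect to a $\sigma$-finite measure, written $dx$. The label $Y\in\A^N$ has an unknown distribution $q$, on which no assumption is made. Given $Y=y$, the signal $X=(X_1,\ldots,X_N)$ has density
\[p_y(x)=\prod_{i=1}^Np_{y_i}(x_i).\]
We write $\E_y,\P_y$ for expectation and probability under $p_y$, and $\E_a,\P_a$ for a single coordinate. A {\em detector} $f$ declares $z\in\A^N$ with probability $f(z|x)$. Its {\em risk} and the Bayes risk are
\[R(f;q)=1-\sum_yq(y)\E_yf(y|X),\qquad R^*(q)=1-\int\max_yq(y)p_y(x)\,dx.\]
A {\em procedure} maps i.i.d.\ training data to a detector $\widehat f$, and its {\em excess risk} is $\E R(\widehat f;q)-R^*(q)$. The data are copies of $(X,Y)$ for a labeled procedure and copies of $X$ for an unlabeled one.

\begin{defn}
A procedure $\widetilde f$ {\bf $\eps$-matches} $\widehat f$ if $\E R(\widetilde f;q)\le\E R(\widehat f;q)+\eps$ for every prior $q$. The {\bf value of a label}, $\Xi_N(\eps)$, is the infimum of all $\xi\ge1$ such that, for every $n\ge1$, every labeled procedure with $n$ samples is $\eps$-matched by an unlabeled procedure with at most $\xi n$ samples.
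\end{defn}

The comparison is made prior by prior. An upper bound on $\Xi_N$ therefore transfers every guarantee for labeled data, over any class of priors, to unlabeled data. Logarithms are natural. The letters $K$ and $c$ denote positive constants that depend only on the densities and on the constants in the assumptions, and may change from line to line.

Detection with known densities and unknown priors goes back to Robbins \cite{Robbins}, Hannan and Robbins \cite{HR}, and Van Ryzin \cite{VR}. Castelli and Cover \cite{CC} found the relative value of labeled and unlabeled samples for two classes as $n\to\infty$; it is a ratio of Fisher informations. The bounds in the label shift literature \cite{Lipton,Garg} allow many classes, but they involve the reciprocal of the smallest eigenvalue of a confusion or information matrix, which for noisy channels is exponentially large in $N$. For losses that add over symbols, the risk of any denoiser can be estimated without bias from the noisy data \cite{DUDE,OVW,Ord}. The probability of error considered here is not additive. Romanov, Bendory, and Ordentlich \cite{RBO} showed that the centers of a random Gaussian mixture can be learned at essentially the labeled sample size exactly when their rate is below capacity. The work closest to ours is on noisy population recovery. Polyanskiy, Suresh, and Wu \cite{PSW} and De, O'Donnell, and Servedio \cite{DOS} proved that estimating one probability $q(y)$ to within $\eps$ from outputs of a binary symmetric channel takes $\exp(\Theta(N^{1/3}\log^{2/3}(1/\eps)))$ samples. This is the problem of estimating the risk of a {\em constant} detector. Applied to a prior whose masses are exponentially small, it gives an exponentially large overhead.

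Our main result is that, for linearly independent densities with bounded likelihood ratios,
\begin{equation}\label{eq.main}
\log\Xi_N(\eps)=\Theta\big(N^{1/3}\log^{2/3}(1/\eps)\big)
\end{equation}
for large $N$, uniformly over $e^{-cN}\le\eps\le\eps_0$. This covers every discrete memoryless channel with positive entries and independent rows. The lower bound adapts the hard instances of population recovery. The upper bound is the main contribution: we show that the risk of {\em every} detector can be estimated without labels at the same order of exponent as that of a constant detector. For general linearly independent densities we obtain the exponent $\sqrt{N\log(1/\eps)}$. To our knowledge, no bound on $\Xi_N$ that is subexponential in $N$ was known. The results concern sample size only, and our unlabeled procedure is an exhaustive search.

Section~\ref{sec.general} treats general densities. Section~\ref{sec.faster} gives the smaller exponents and (\ref{eq.main}). Section~\ref{sec.minimax} applies them to minimax sample sizes and examines the MLE. Section~\ref{sec.final} compares the bounds.

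\section{The Value of a Label in the General Case}\label{sec.general}

\subsection{Lower Bound}
We will use the following form of Le Cam's two-point argument.

\begin{lemma}\label{lem.two}
Let $q_+,q_-$ be priors with disjoint supports. Put $F_\pm(x)=\max_yq_\pm(y)p_y(x)$ and $\Delta=\int\min(F_+,F_-)$. Suppose a detector is built from data whose laws in the two cases are at total variation distance at most $v$. Then its two excess risks sum to at least $\Delta(1-v)$.
\end{lemma}
\begin{IEEEproof}
Any decision lies in at most one support. The two success probabilities of a fixed detector therefore sum to at most $\int\max(F_+,F_-)=\int F_++\int F_--\Delta$. Integrate against the minimum of the two laws of the data.
\end{IEEEproof}

\begin{thm}\label{thm.dep}
If the densities are linearly dependent, then $\Xi_N(\eps)=\infty$ for all $N$ and all $\eps<1/(2|\A|)$.
\end{thm}
\begin{IEEEproof}
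The positive and negative parts of a linear relation give two distributions on $\A$ with disjoint supports and the same output density. Use them for $Y_1$ and fix the other coordinates. Both $F_+$ and $F_-$ are at least $1/|\A|$ times the common density of $X$, so Lemma~\ref{lem.two} applies to unlabeled data with $v=0$ and $\Delta\ge1/|\A|$. One labeled sample identifies the prior.
\end{IEEEproof}

From now on the densities are assumed linearly independent. The map $g\mapsto(\E_bg)_{b\in\A}$ from bounded functions to $\mathbb{R}^{\A}$ is then onto. Fix bounded functions $g_a$ with
\[\E_bg_a=\1_{\{a=b\}},\qquad\kappa:=\sup_x\sum_a|g_a(x)|\in[1,\infty).\]

\subsection{Upper Bound}
\begin{defn}
A function $\varphi$ of the signal is an {\bf $\eps$-estimator} for the detector $f$ if $|\E_y\varphi(X)-\E_yf(y|X)|\le\eps$ for all $y\in\A^N$.
\end{defn}
Under any prior $q$, the mean of $\varphi(X)$ is then within $\eps$ of $1-R(f;q)$.

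\begin{thm}\label{thm.general}
For $0<\eps\le1/2$, every detector has an $\eps$-estimator bounded by $\exp(K\sqrt{N\log(1/\eps)})$. If also $\eps\ge e^{-N}$, then
\[\log\Xi_N(\eps)\le K\sqrt{N\log(1/\eps)}.\]
\end{thm}

The proof uses three lemmas, all of which are needed again later. The first runs a learner on every possible list of labels, a device familiar from learning under a fixed distribution \cite{BI}.

\begin{lemma}\label{lem.reduce}
Let $\eps\le1/2$. If every detector has an $(\eps/4)$-estimator bounded by $\Phi\ge1$, then $\Xi_N(\eps)\le KN\Phi^2/\eps^2$.
\end{lemma}
\begin{IEEEproof}
Let $\widehat f$ use $n$ labeled samples. For each list $\mathbf y\in(\A^N)^n$, let $f_{\mathbf y}(z|x)$ be the conditional expectation of $\widehat f(z|x)$ given that the training labels are $\mathbf y$. This detector does not depend on $q$. The risk is affine in the detector, so $\E R(\widehat f;q)\ge\min_{\mathbf y}R(f_{\mathbf y};q)$.

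Given $n'$ unlabeled samples, select the $f_{\mathbf y}$ whose estimator has the largest sample mean. By Hoeffding's maximal inequality, the expected largest deviation of these $|\A|^{Nn}$ sample means from their expectations is at most $\Phi\sqrt{2\log(2|\A|^{Nn})/n'}$. This is at most $\eps/4$ for $n'=\lceil32\Phi^2\eps^{-2}\log(2|\A|^{Nn})\rceil$. The expected risk of the selected detector exceeds the minimum by at most $2(\eps/4+\eps/4)$.
\end{IEEEproof}

Let $d(y,z)$ be the Hamming distance. Call a polynomial $P$ {\em admissible} if $P(0)=1$ and all its roots are real and positive. The coefficients $b_j$ of such a polynomial alternate in sign, so $\sum_j|b_j|v^j=P(-v)$ for $v\ge0$. The next lemma extends the loss estimator of \cite{OVW,Ord} from one coordinate to several.

\begin{lemma}\label{lem.weight}
Let $w_z\ge0$, $z\in\A^N$, be functions with $\sum_zw_z\le B$, and let $P$ be admissible. There is a function $\varphi$ with $|\varphi|\le B\,P(-\kappa N)$ such that
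\[\E_y\varphi=\sum_zP(d(y,z))\,\E_yw_z\qquad\text{for all }y.\]
\end{lemma}
\begin{IEEEproof}
For $S\subseteq\{1,\ldots,N\}$ put
\[\varphi_S(x)=\sum_{a\in\A^S}\Big(\prod_{i\in S}g_{a_i}(x_i)\Big)\sum_{z:\,z_i\ne a_i\ \forall i\in S}\int w_z(\xi_S,x_{S^c})\prod_{i\in S}p_{a_i}(\xi_i)\,d\xi_S.\]
Then $|\varphi_S|\le B\kappa^{|S|}$. Under $p_y$ only the term $a=y_S$ has a nonzero mean, so $\E_y\varphi_S=\sum_z\1_{\{z_i\ne y_i\ \forall i\in S\}}\E_yw_z$. Also, $d(y,z)^j$ counts the $j$-tuples of coordinates at which $y$ and $z$ differ. Hence $\varphi=\sum_jb_j\sum_{i_1,\ldots,i_j}\varphi_{\{i_1,\ldots,i_j\}}$ has both properties.
\end{IEEEproof}

We now need polynomials that are small at the positive integers. The construction is a version of the Chebyshev approximation to the AND function \cite{NS,KLS}.

\begin{lemma}\label{lem.poly}
(a) For each integer $m\ge2$ there is an admissible polynomial $H_m$ of degree $m-1$, with all roots at least $1$, such that
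\[|H_m(u)|\le\begin{cases}e^{-u},&0\le u\le1,\\ 1/(4u),&1\le u\le m^2/4,\\ e^{8u/m}/(4u),&u\ge1,\end{cases}\qquad H_m(-Dm^2)\le(4+16D)^m\quad(D\ge0).\]
(b) Let $\ell\ge1$ be an integer and let $\sigma$ be strictly increasing and concave on $[0,\infty)$ with $\sigma(0)=0$. Put
\[G_m(v)=H_m\big(v/\sigma(\ell)\big)^{2\ell}\prod_{i=1}^\ell\big(1-v/\sigma(i)\big).\]
For integers $k\ge1$ we have $|G_m(\sigma(k))|\le e^{-\ell+16k/m}$, and the term $16k/m$ may be dropped if $k\le\ell m^2/4$. Moreover $G_m(-Dm^2\sigma(\ell))\le(4+16D)^{3\ell m}$.
\end{lemma}
\begin{IEEEproof}
(a) Let $s_i=\sin^2(i\pi/m)$ and $v=4u/m^2$, and define
\[H_m(u)=\prod_{i=1}^{m-1}\Big(1-\frac v{s_i}\Big)=\frac{4^{m-1}}{m^2}\prod_{i=1}^{m-1}(s_i-v).\]
For $v=\sin^2\phi$ this is the Fej\'er kernel $\sin^2(m\phi)/(m^2\sin^2\phi)$, which gives the middle bound. The roots $m^2s_i/4$ are at least $1$ because $\sin(\pi/m)\ge2/m$. The identity $\sum_i1/s_i=(m^2-1)/3\ge m^2/4$ then gives the first bound. For $v\ge1$ we have $|H_m(u)|\le(4v)^m/(16u)$ and $4v\le e^{2v}$, which gives the third. The bound at $-Dm^2$ follows from $s_i\le1$.

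(b) The value is zero for $k\le\ell$. For $k>\ell$ put $u=\sigma(k)/\sigma(\ell)$. Concavity gives $1\le u\le k/\ell$ and $\sigma(i)\ge i\sigma(\ell)/\ell$. The product over $i$ is thus at most $u^\ell\ell^\ell/\ell!\le(eu)^\ell$ in absolute value. Now use (a) and $e/16\le e^{-1}$. At $v=-Dm^2\sigma(\ell)$ the product is at most $(e(1+Dm^2))^\ell\le(4+16D)^{\ell m}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.general}]
Take $\ell=\min(N,\lceil\log(1/\eps)\rceil)$, $m=\lceil2\sqrt{N/\ell}\rceil$ and $\sigma(k)=k$. Then $|G_m(k)|\le\eps$ for $k=1,\ldots,N$. (If $\ell=N$, these values are zero.) Lemma~\ref{lem.weight} with $w_z=f(z|\cdot)$ and $B=1$ gives an $\eps$-estimator bounded by $G_m(-\kappa N)\le(4+4\kappa)^{3\ell m}$. The bound on $\Xi_N$ follows from Lemma~\ref{lem.reduce}.
\end{IEEEproof}

\begin{remark}
Unlabeled samples cannot simulate labeled ones at this cost, and the theorem depends on the loss. On a binary symmetric channel with crossover probability $p<1/2$, the uniform priors on even and on odd words give output laws at total variation distance $(1-2p)^N$. If the task were to report the parity of $Y$, one label would be worth exponentially many unlabeled samples.
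\end{remark}

\section{Smaller Exponents under an Overlap Assumption}\label{sec.faster}
Let $\nu(x)=\min_ap_a(x)$, and let $p_{(2)}(x)$ be the second largest of the numbers $p_a(x)$. Put $\theta(x)=\nu(x)/p_{(2)}(x)$, with $\theta(x)=1$ when $p_{(2)}(x)=0$.

{\em Assumption (OA) with parameter $\alpha\in(0,\infty]$:} When $\alpha<\infty$, there is a constant $C_0$ such that
\[\P_a(\theta<\gamma)\le C_0\gamma^\alpha\qquad\text{for all }a\in\A,\ 0<\gamma\le1.\]
When $\alpha=\infty$, there is $\gamma>0$ such that $\P_a(\theta<\gamma)=0$ for all $a$.

In words, an observation that leaves two symbols plausible rarely excludes a third. For $|\A|=2$, the setting of \cite{JZN}, we have $\theta\equiv1$, so (OA) always holds with $\alpha=\infty$. The same is true of erasure channels. For a finite constellation in Gaussian noise, $\theta(x)\ge e^{-K(1+\|x\|)}$, so (OA) holds for every finite $\alpha$. The following condition implies (OA) with $\alpha=\infty$.

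{\em Assumption (BL):} There is $\gamma\in(0,1]$ such that $p_a\ge\gamma p_b$ for all $a,b\in\A$.

\subsection{Lower Bound}
\begin{thm}\label{thm.lower}
Suppose $\chi^2(p_b\|p_a)<\infty$ for some $a\ne b$. There are $c,\eps_0>0$ such that the following holds for all large $N$, all $e^{-cN}\le\eps\le\eps_0$ and all $1\le n\le e^{cN}$. Some labeled procedure with $n$ samples is not $\eps$-matched by any unlabeled procedure with at most $n\exp(cN^{1/3}\log^{2/3}(1/\eps))$ samples. In particular,
\[\log\Xi_N(\eps)\ge cN^{1/3}\log^{2/3}(1/\eps).\]
\end{thm}

Appendix~\ref{app.lower} contains the proof. The range of $n$ shows that the cost of missing labels multiplies the sample size; it is not paid only once.

\subsection{Upper Bounds}
\begin{thm}\label{thm.oa}
Assume (OA), and let $N\ge2$ and $0<\eps\le1/2$. Every detector has an $\eps$-estimator bounded by
\[\exp\big(KN^{(1+1/\alpha)/3}\log^{2/3}(1/\eps)\log N\big).\]
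If also $\eps\ge e^{-N}$, a bound of the same form holds for $\Xi_N(\eps)$.
\end{thm}

The polynomial in Theorem~\ref{thm.general} has degree of order $\sqrt N$ because it must cancel wrong decisions at every distance up to $N$. Here we first perturb each decision function $f(z|\cdot)$ by an amount $\delta$ per coordinate, in a direction that depends on $z$. This preserves the weight of correct decisions and multiplies that of errors at a large distance $k$ by about $e^{-c\delta k}$. It costs a factor $e^{O(\delta^2N)}$. For fixed $\eps$ and $\delta$ of order $N^{-1/3}$, a polynomial of degree $O(1/\delta)$ then removes the remaining errors.

\begin{IEEEproof}
By Lemma~\ref{lem.reduce} it suffices to construct the estimator. Let $\ell=\lceil\log(4/\eps)\rceil$. If $\ell>N/8$, then $\sqrt{N\ell}\le\sqrt2N^{1/3}\ell^{2/3}$ and Theorem~\ref{thm.general} applies. Otherwise put
\[\delta=(\ell/N)^{1/3}\le1/2,\qquad L=\delta^2N=\ell/\delta=N^{1/3}\ell^{2/3}.\]
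By (OA) there is $\gamma\in(0,1]$ with $\max_a\P_a(\theta<\gamma)\le\delta$ and $1/\gamma\le K\delta^{-1/\alpha}$. Set $t=1/(2+2\kappa)$ and $\lambda=t\gamma/2$.

{\em Step 1: the perturbation.} Let $\rho_a=\nu/p_a$, with $\rho_a=0$ where $p_a=0$. Then $0\le\rho_a\le1$, $\rho_ap_a=\nu$, and $\E_a\rho_a=\beta:=\int\nu$. Let $h_a=1-t+tg_a$, so that $1/2\le h_a\le3/2$ and $\E_bh_a=1-t\1_{\{a\ne b\}}$. Define a positive operator on bounded functions of one coordinate by
\[(T_au)(x)=(1-\delta\rho_a(x))u(x)+\delta h_a(x)\int u\,\nu.\]
Integration against $p_b$ gives
\begin{equation}\label{eq.mu}
\E_b[T_au]=\E_b[\mu_{ba}u],\qquad\mu_{ba}:=1-\delta\rho_a+\delta(1-t\1_{\{a\ne b\}})\rho_b.
\end{equation}
Note that $\mu_{aa}=1$ and $0\le\mu_{ba}\le2$. For $z\in\A^N$ put
\[u_z(x)=f(z|x)\,\1\Big\{p_z(x)>0,\ \sum_i\rho_{z_i}(x_i)\ge N(\beta-\delta)\Big\},\qquad w_z=(T_{z_1}\otimes\cdots\otimes T_{z_N})u_z.\]
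Applying (\ref{eq.mu}) in each coordinate, we get
\begin{equation}\label{eq.M}
\E_yw_z=\E_y[u_zM_{yz}],\qquad M_{yz}(x):=\prod_{i:\,y_i\ne z_i}\mu_{y_iz_i}(x_i).
\end{equation}
In particular $\E_yw_y=\E_yu_y$, and Hoeffding's inequality gives
\begin{equation}\label{eq.own}
0\le\E_yf(y|X)-\E_yw_y\le e^{-2L}.
\end{equation}

{\em Step 2: distant errors are damped.} Fix $y$ and define
\[U(x)=\Big(1-\frac t2\Big)\Big(\sum_i\rho_{y_i}(x_i)-N(\beta-\delta)\Big)+\lambda\sum_i\1_{\{\theta(x_i)<\gamma\}}.\]
This function does not depend on $z$. Under $p_y$ it has mean at most $2\delta N$, and it is a constant plus a sum of $N$ independent variables in $[0,1]$. By Hoeffding's lemma,
\begin{equation}\label{eq.U}
\E_ye^{\delta U}\le e^{2L+L/8}\le e^{3L}.
\end{equation}
Suppose $p_y(x)>0$ and $u_z(x)>0$, and let $k=d(y,z)$. If $y_i\ne z_i$, both densities are positive at $x_i$ and the smaller is at most $p_{(2)}(x_i)$. Hence $\rho_{y_i}+\rho_{z_i}\ge\theta$ at $x_i$. With all functions evaluated at $x_i$, it follows that
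\[\frac{\mu_{y_iz_i}-1}\delta=\Big(1-\frac t2\Big)(\rho_{y_i}-\rho_{z_i})-\frac t2(\rho_{y_i}+\rho_{z_i})\le\zeta_i-\lambda,\]
where $\zeta_i:=(1-t/2)(\rho_{y_i}-\rho_{z_i})+\lambda\1_{\{\theta<\gamma\}}\le1$. At coordinates with $y_i=z_i$ the same formula gives $\zeta_i\ge0$. The constraint in the definition of $u_z$ gives $\sum_{i=1}^N\zeta_i\le U$. The sum of $\zeta_i$ over the $k$ differing coordinates is therefore at most $\min(k,U)$, and
\begin{equation}\label{eq.damp}
M_{yz}(x)\le\exp\big(\delta\min(k,U(x))-\lambda\delta k\big).
\end{equation}
Since $\sum_zu_z\le1$, the function $W=\sum_zw_z$ satisfies $\E_yW\le e^{3L}$.

{\em Step 3: the polynomial.} Let $\sigma$ be as in Lemma~\ref{lem.poly}(b). Put $j=\lceil3L\rceil$, $m_1=\lceil32/(\lambda\delta)\rceil$, $m_2=\lceil16/\lambda\rceil$, and
\[P(v)=G_{m_1}(v)\,H_{m_2}\big(v/\sigma(j/\delta)\big)^j.\]
This polynomial is admissible, and its degree is at most $r_0:=2\ell m_1+jm_2\le KL/\gamma$. By concavity, $\sigma(k)/\sigma(j/\delta)$ lies between $1$ and $\delta k/j$. Lemma~\ref{lem.poly} therefore gives, for integers $k\ge1$,
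\[|P(\sigma(k))|\le\exp\big(-\ell-\min(\delta k,j)+\lambda\delta k\big).\]
The product of this bound and (\ref{eq.damp}) is at most $e^{-\ell}\max(1,e^{\delta U-j})$. Using (\ref{eq.M}), (\ref{eq.U}) and $\sum_zu_z\le1$, we obtain
\begin{equation}\label{eq.others}
\sum_{z\ne y}\big|P(\sigma(d(y,z)))\big|\,\E_yw_z\le2e^{-\ell}.
\end{equation}

{\em Step 4: truncation.} The function $T_a1=1+\delta(\beta h_a-\rho_a)$ has mean $1$ under $p_a$ and lies within $2\delta$ of $1$. Since $0\le w_y(x)\le\prod_i(T_{y_i}1)(x_i)$, we have $\E_yw_y^2\le(1+4\delta^2)^N\le e^{4L}$. Let $B=e^{9L}$ and $\bar w_z=w_z\1_{\{W\le B\}}$. By the Cauchy--Schwarz and Markov inequalities,
\[0\le\E_yw_y-\E_y\bar w_y\le e^{2L}(e^{3L}/B)^{1/2}=e^{-L}.\]
Truncation can only decrease the left side of (\ref{eq.others}). Apply Lemma~\ref{lem.weight} to $(\bar w_z)$ and $P$, with $\sigma(k)=k$. By (\ref{eq.own}) and (\ref{eq.others}), the resulting $\varphi$ has bias at most $e^{-2L}+e^{-L}+2e^{-\ell}\le4e^{-\ell}\le\eps$. All roots of $P$ are at least $1$, so $|\varphi|\le e^{9L}(1+\kappa N)^{r_0}$, as required.
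\end{IEEEproof}

Under (BL) the factor $\log N$ can be removed. Together with Theorem~\ref{thm.lower}, the next theorem proves (\ref{eq.main}).

\begin{thm}\label{thm.sharp}
Assume (BL) and let $0<\eps\le1/2$. Every detector has an $\eps$-estimator bounded by $\exp(KN^{1/3}\log^{2/3}(1/\eps))$. If also $\eps\ge e^{-N}$, then
\[\log\Xi_N(\eps)\le KN^{1/3}\log^{2/3}(1/\eps).\]
\end{thm}

The proof, in Appendix~\ref{app.sharp}, keeps Steps 1--3 and replaces Step 4.

\begin{remark}
Suppose $q$ is supported on an unknown set of $M$ words. With labels, the detector that plugs in the empirical prior $\widehat q$ has excess risk at most $\E\|\widehat q-q\|_1\le\sqrt{M/n}$. Under (BL), and for $\eps\ge e^{-N}$, it follows that $M\exp(KN^{1/3}\log^{2/3}(1/\eps))$ channel outputs suffice to decode any unknown code to within $\eps$ of its optimal error probability. The code need not be random, well separated, or reliable.
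\end{remark}

\section{Minimax Sample Sizes with and without Labels}\label{sec.minimax}
Let $n_L(\eps)$ be the least number of labeled samples with which some procedure has excess risk at most $\eps$ for every prior on $\A^N$. Define $n_U(\eps)$ in the same way for unlabeled samples. For a distribution $\pi$ on $\A$, put $\bar p_\pi=\sum_a\pi(a)p_a$ and
\[I(\pi)=\sum_a\pi(a)\E_a\log\frac{p_a}{\bar p_\pi},\qquad V(\pi)=\sum_a\pi(a)\mathrm{Var}_a\Big(\log\frac{p_a}{\bar p_\pi}\Big).\]
The capacity-achieving output density is unique, so by linear independence $I$ has a unique maximizer $\pi^*$. Let $C=I(\pi^*)$ and $V=V(\pi^*)$ be the capacity and dispersion, and let $Q$ be the standard Gaussian tail function. If the densities are pairwise singular, no training is needed, so we exclude that case.

\begin{thm}\label{thm.minimax}
Suppose $\int\min(p_a,p_b)>0$ for some $a\ne b$, and fix $\eps\in(0,1)$. As $N\to\infty$,
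\begin{equation}\label{eq.disp}
\log n_L(\eps)=NC+\sqrt{NV}\,Q^{-1}(\eps)+o(\sqrt N)
\end{equation}
and $\log n_U(\eps)=NC+O(\sqrt N)$. Under (OA) with $\alpha>2$, the expansion (\ref{eq.disp}) also holds for $\log n_U(\eps)$.
\end{thm}
\begin{IEEEproof}
Appendix~\ref{app.labeled} derives (\ref{eq.disp}) by standard finite-blocklength methods \cite{PPV}. For every small fixed $\eps'>0$,
\[n_L(\eps)\le n_U(\eps)\le2\,\Xi_N(\eps')\,n_L(\eps-\eps').\]
Theorem~\ref{thm.general} gives $\log\Xi_N(\eps')=O(\sqrt N)$. When $\alpha>2$, Theorem~\ref{thm.oa} gives $o(\sqrt N)$, and we let $\eps'\downarrow0$ after $N\to\infty$.
\end{IEEEproof}

With labels, (\ref{eq.disp}) is attained by plugging in the MLE after discarding rarely seen words. Without labels, the MLE performs well for one binary symbol \cite{JZN}, but for long sequences it misses even the first term.

\begin{thm}\label{thm.mle}
For the binary symmetric channel with crossover probability $p\in(0,1/2)$, there is $\eta>0$ with the following property. If $1\le n\le e^{N(C+\eta)}$, the detector that plugs in an unlabeled MLE over all priors on $\{0,1\}^N$ has worst-case excess risk tending to $1$.
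\end{thm}
\begin{IEEEproof}
Let $\widehat q$ be an MLE from $X^{(1)},\ldots,X^{(n)}$, with output density $\widehat p$. The optimality conditions say that $\sum_ip_y(X^{(i)})/\widehat p(X^{(i)})\le n$ for every $y$, with equality when $\widehat q(y)>0$. Taking $y=X^{(i)}$ gives $\widehat p(X^{(i)})\ge(1-p)^N/n$. With $\tau=p/(1-p)$, it follows that $\widehat q(y)>0$ requires $\sum_i\tau^{d(y,X^{(i)})}\ge1$.

Let $q$ be the empirical distribution of $M=\lceil e^{N(C-\eta)}\rceil$ independent uniform words. By the coding theorem, $\E R^*(q)\to0$. By Markov's inequality, a given one of these words lies in the support of $\widehat q$ with probability at most
\[\frac nM(1-p+p\tau)^N+n\,(2-2p)^{-N}.\]
This tends to zero for small $\eta$, because $1-p+p\tau<1$ and $\log(2-2p)>C$. The plug-in detector only declares words in the support of $\widehat q$, so its average success probability tends to zero.
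\end{IEEEproof}

\section{Final Remarks}\label{sec.final}
Table~\ref{tab} collects the bounds. The constant factor that separates labeled from unlabeled data for one symbol grows faster than any polynomial in $N$ for channels such as the binary symmetric and Gaussian ones. It is nevertheless too small to affect the capacity and dispersion terms of the minimax sample size.

\begin{table}[ht]
\caption{The Value of a Label for Small Fixed $\eps$}\label{tab}
\centering
\begin{tabular}{l|c}
\hline\hline
Class-conditional densities & $\log\Xi_N(\eps)$\\ \hline
Linearly dependent & $\infty$\\
Linearly independent & $O(N^{1/2})$\\
Any two distinct densities & $O(N^{1/3}\log N)$\\
Finite constellation in Gaussian noise & $N^{1/3+o(1)}$\\
Linearly independent, bounded likelihood ratios & $\Theta(N^{1/3})$\\ \hline
\end{tabular}
\end{table}

Two questions remain. We do not know whether the exponent $N^{1/3+o(1)}$ is attainable without (OA). We also do not know whether the search in Lemma~\ref{lem.reduce} can be replaced by an algorithm whose running time is polynomial in the sample size.

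\appendices
\section{Proof of Theorem~\ref{thm.lower}}\label{app.lower}
We first build two priors with nearly equal output laws from a polynomial with a zero of high order at $1$, as in \cite{PSW,DOS}. The polynomial is a power of the one behind \v{S}palek's dual witness for OR \cite{Spalek}. We then place many copies of this pair on the words of a code.

Write $N=N_1+N_2+1$ with $N_1=\lfloor N/2\rfloor$. Let $\chi^2=\chi^2(p_b\|p_a)$ and $\omega=\int\min(p_a,p_b)>0$. Let $r$ be the largest integer with $\omega18^{-r}\ge16\eps$. For small $\eps_0$, $r$ is positive and of order $\log(1/\eps)$. Put $m=\lfloor c_1(N/r)^{1/3}\rfloor$, where the constant $c_1$ is small enough that $rm^2\le N_2$ and $e\chi^2rm^3\le N_2/4$. If $c$ is small, then $m\ge2$.

{\em The polynomial.} Let $\lambda_k$ be the Lagrange weights for evaluating a polynomial of degree at most $m$ at $0$ from its values at the nodes $\{2\}\cup\{1,4,\ldots,m^2\}$. Then
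\[|\lambda_{i^2}|=\frac2{|i^2-2|}\cdot\frac{2(m!)^2}{(m-i)!\,(m+i)!}\le\frac4{|i^2-2|}.\]
These bounds sum to at most $8$. The weights sum to $1$, so $|\lambda_2|\le9$. The polynomial $1-\sum_k\lambda_kv^k$ has a zero of order at least $m+1$ at $v=1$. Let $b_k$, $0\le k\le rm^2$, be the coefficients of its $r$th power. Then
\[b_0=1,\qquad Z:=\sum_k|b_k|\le18^r,\qquad\sum_kb_k\binom kj=0\quad(0\le j\le rm).\]

{\em Two priors.} Let $\mu$ be the signed measure on $\{a,b\}^{N_2}$ that spreads mass $b_k$ uniformly over the words containing $k$ letters $b$. Expand $p_y/p_a^{\otimes N_2}$ in the products $\prod_{i\in S}(p_b(x_i)/p_a(x_i)-1)$. These are orthogonal under $p_a^{\otimes N_2}$, with squared norms $\chi^{2|S|}$. By the Cauchy--Schwarz inequality,
\[\Big\|\sum_y\mu(y)p_y\Big\|_1^2\le\sum_{j>rm}\frac{\chi^{2j}}{\binom{N_2}j}\Big(\sum_kb_k\binom kj\Big)^2\le Z^2\sum_{j>rm}\Big(\frac{e\chi^2rm^3}{N_2}\Big)^j\le Z^24^{-rm}.\]
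Here we used $\binom{rm^2}j/\binom{N_2}j\le(rm^2/N_2)^j$ and $\binom{rm^2}j\le(em)^j$ for $rm<j\le N_2$.

Let $q_+$ and $q_-$ be the positive and negative parts of $Z^{-1}\mu\otimes(\delta_a-\delta_b)$, where $\delta_a$ denotes a point mass. They are probability distributions on $\A^{N_2+1}$ with disjoint supports. Their output laws are at total variation distance at most $2^{-rm}$. Since $q_+(a,\ldots,a,a)=q_-(a,\ldots,a,b)=1/Z$, the quantity in Lemma~\ref{lem.two} satisfies $\Delta\ge\omega/Z\ge16\eps$.

{\em Many copies.} Let $J=\max(1,\lfloor n/\log(1/\eps)\rfloor)\le e^{cN}$. For small $c$, the Gilbert--Varshamov bound provides words $v_1,\ldots,v_J\in\{a,b\}^{N_1}$ at pairwise distance at least $N_1/4$. Their maximal decoding error is at most $J(\int\sqrt{p_ap_b})^{N_1/4}\le e^{-cN}\le\eps$. For $s\in\{+,-\}^J$ put
\[q_s=\frac1J\sum_{i=1}^J\delta_{v_i}\otimes q_{s_i}.\]
A label with prefix $v_i$ reveals $s_i$. Let the labeled procedure use the Bayes rule for the revealed part of $q_s$. Its excess risk is at most the expected unrevealed mass, which is $(1-1/J)^n\le\eps$.

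Now let $f$ be any detector. Let $f_i$ be the detector for the last $N_2+1$ coordinates that simulates the first $N_1$ observations from $p_{v_i}$, runs $f$, and reports the suffix. Then $R(f;q_s)\ge J^{-1}\sum_iR(f_i;q_{s_i})$. Decoding the prefix first shows that $R^*(q_s)\le J^{-1}\sum_iR^*(q_{s_i})+\eps$. Hence
\[R(f;q_s)-R^*(q_s)\ge\frac1J\sum_i\big[R(f_i;q_{s_i})-R^*(q_{s_i})\big]-\eps.\]
Changing one sign changes the law of $n'$ unlabeled samples by at most $n'2^{-rm}/J$ in total variation. Suppose $n'\le J2^{rm-1}$. Average over $s$ and apply Lemma~\ref{lem.two} to each $i$, with the other signs fixed. Every unlabeled procedure then has average excess risk at least $\Delta/4-\eps\ge3\eps$, so it does not $\eps$-match the labeled one. Finally, $J\ge n/(2\log(1/\eps))$ and $rm\ge(c_1/2)N^{1/3}r^{2/3}$. Thus $J2^{rm-1}\ge n2^{rm/2}$ for large $N$, which proves the theorem.

\section{Proof of Theorem~\ref{thm.sharp}}\label{app.sharp}
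Restrict the signal space to the common support of the densities. Then $\rho_a\ge\gamma$ and $\theta\ge\gamma$, with $\gamma$ the constant in (BL). We use the notation and Steps 1--3 of the proof of Theorem~\ref{thm.oa} with this $\gamma$, so $\lambda$ is a constant and $r_0\le KL$. The case $\ell>N/8$ is again covered by Theorem~\ref{thm.general}. The plan is to write $P(\sigma(k))$ as a combination of exponentials in $k$, and to produce each exponential by a positive operator.

{\em Expansion in exponentials.} Put $s_*=\delta\gamma/(8\kappa)$ and $\tau=s_*/r_0$, and choose
\[\sigma(k)=\big(1-(1-\tau)^k\big)/\tau.\]
With $s_r=1-(1-\tau)^r\in[0,s_*]$, we can write
\begin{equation}\label{eq.expand}
P(\sigma(k))=\sum_{r=0}^{r_0}A_r(1-s_r)^k,\qquad\sum_r|A_r|\le P(-2/\tau).
\end{equation}
We have $\ell\le j/\delta\le1/\tau$, and $\sigma(k)\ge k/2$ for $k\le1/\tau$. Also $1/\tau\le KL/\delta=K\ell/\delta^2$ and $m_1\ge1/\delta$. There is therefore a constant $D$ such that $2/\tau$ is at most both $Dm_1^2\sigma(\ell)$ and $Dm_2^2\sigma(j/\delta)$. By Lemma~\ref{lem.poly}, for a constant $K_1$,
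\begin{equation}\label{eq.coef}
\sum_r|A_r|\le(4+16D)^{3\ell m_1+jm_2}\le e^{K_1L}.
\end{equation}

{\em Positive operators.} For $0\le s\le s_*$ define
\[T_a^su=T_au-s\sum_{b\ne a}g_b\,\E_b[\mu_{ba}u].\]
Then $\E_b[T_a^su]=(1-s\1_{\{a\ne b\}})\E_b[\mu_{ba}u]$. Equivalently,
\[(T_a^su)(x)=(1-\delta\rho_a(x))u(x)+\delta\int k_a(x,\xi)u(\xi)\nu(\xi)\,d\xi,\qquad k_a(x,\xi)=h_a(x)-\frac s\delta\sum_{b\ne a}g_b(x)\frac{\mu_{ba}(\xi)}{\rho_b(\xi)}.\]
The subtracted term has absolute value at most $1/4$, so $1/4\le k_a\le2$ and $T_a^s$ is positive. The function $W^s=\sum_z(T_{z_1}^s\otimes\cdots\otimes T_{z_N}^s)u_z$ is thus nonnegative, and
\begin{equation}\label{eq.Ws}
\E_yW^s=\sum_z(1-s)^{d(y,z)}\E_yw_z\le e^{3L}.
\end{equation}
By (\ref{eq.expand}), (\ref{eq.Ws}), (\ref{eq.own}) and (\ref{eq.others}), the function $\sum_rA_rW^{s_r}$ is a $3e^{-\ell}$-estimator for $f$. It remains to truncate it. The $A_r$ have mixed signs, so we need a bound on the whole truncated mass.

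{\em Uniform integrability.} Let $\eta=\lambda/10$. We claim that, for every $y$ and every event $E$,
\begin{equation}\label{eq.ui}
\E_y[W^s\1_E]\le e^{4L}\,\P_y(E)^{\eta/4}.
\end{equation}
Adjoin a point $*$ to the signal space of one coordinate. Let $\Lambda_{ba}(\xi,\cdot)$ be the measure with mass $1-\delta\rho_a(\xi)$ at $*$ and density $\delta\rho_b(\xi)k_a(x,\xi)p_b(x)$ elsewhere. When a function of $x$ is integrated against it, $*$ is read as $x=\xi$. By Fubini's theorem, for bounded $u$ and $v$,
\[\E_b[v\,T_a^su]=\int p_b(\xi)u(\xi)\int v(x)\,\Lambda_{ba}(\xi,dx)\,d\xi.\]
The total mass of $\Lambda_{ba}(\xi,\cdot)$ is $(1-s\1_{\{a\ne b\}})\mu_{ba}(\xi)$, so $\Lambda_{bb}(\xi,\cdot)$ is a probability measure. The bounds on $k_a$ and $k_b$ give
\[\int\Big(\frac{d\Lambda_{ba}}{d\Lambda_{bb}}\Big)^2d\Lambda_{bb}\le\frac1{1-\delta}+16\delta\le e^{18\delta}.\]
Let $\Lambda_{yz}(\xi,\cdot)$ be the product of the measures $\Lambda_{y_iz_i}(\xi_i,\cdot)$, and let $k=d(y,z)$. Where $u_z(\xi)>0$, the Cauchy--Schwarz inequality and (\ref{eq.damp}) give the two bounds
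\[\Lambda_{yz}(\xi,E)\le e^{9\delta k}\Lambda_{yy}(\xi,E)^{1/2},\qquad\Lambda_{yz}(\xi,E)\le M_{yz}(\xi)\le e^{\delta U(\xi)-\lambda\delta k}.\]
Take their geometric mean with weights $\eta$ and $1-\eta$. Since $9\eta\le(1-\eta)\lambda$, the result is at most $e^{(1-\eta)\delta U(\xi)}\Lambda_{yy}(\xi,E)^{\eta/2}$, which does not depend on $z$. Now use $\sum_zu_z\le1$, the inequalities of H\"older and Jensen, and (\ref{eq.U}):
\[\E_y[W^s\1_E]=\sum_z\E_y\big[u_z(X)\Lambda_{yz}(X,E)\big]\le e^{3L}\big(\E_y\Lambda_{yy}(X,E)\big)^{\eta/2}.\]
The function $T_a^s1$ has mean $1$ under $p_a$ and lies within $2\delta$ of $1$. Hence
\[\E_y\Lambda_{yy}(X,E)=\E_y\Big[\1_E\prod_i(T_{y_i}^s1)(X_i)\Big]\le e^{2L}\P_y(E)^{1/2},\]
and (\ref{eq.ui}) follows.

{\em Truncation.} Let $B=\exp(4(K_1+6)L/\eta)$. By (\ref{eq.Ws}), (\ref{eq.ui}) and Markov's inequality,
\[\E_y[W^s\1_{\{W^s>B\}}]\le e^{5L}B^{-\eta/4}=e^{-(K_1+1)L}.\]
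In view of (\ref{eq.coef}), the function $\varphi=\sum_rA_rW^{s_r}\1_{\{W^{s_r}\le B\}}$ has bias at most $3e^{-\ell}+e^{-L}\le\eps$. It satisfies $|\varphi|\le Be^{K_1L}\le e^{KL}$. Lemma~\ref{lem.reduce} completes the proof.

\section{Proof of (\ref{eq.disp})}\label{app.labeled}
Let $n=\lceil\exp(NC+u\sqrt N)\rceil$ with $u\ne0$ fixed. The minimax excess risk is nonincreasing in $n$, so it suffices to show that it tends to $Q(u/\sqrt V)$. When $V=0$ this is read as $\1_{\{u<0\}}$.

{\em Lower bound.} Let $\Pi$ be the product prior that is uniform on the overlapping pair $\{a,b\}$ in $\lceil\log N\rceil$ coordinates and equals $\pi^*$ in the others. The Bayes success probability of a product prior factors over coordinates, so $R^*(\Pi)\to1$. Let $q$ be the empirical distribution of $M=nN$ independent words drawn from $\Pi$. A sample from $q$ is generated by choosing a uniform index in $\{1,\ldots,M\}$. With probability at least $1-1/N$, the test index differs from all training indices. Given this event, the test pair is independent of the training data and its label has law $\Pi$. Every procedure therefore has average risk tending to $1$.

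On the other hand, Shannon's random coding bound (see \cite{PPV}) gives $\E R^*(q)\le\P(\imath\le\log(MN))+1/N$, where $\imath$ is the information density of $(Y,X)$ under $\Pi$. On the support of $\pi^*$ we have $\E_a\log(p_a/\bar p_{\pi^*})=C$. Each coordinate with law $\pi^*$ thus contributes mean $C$ and variance $V$ to $\imath$, and the other coordinates contribute $o(\sqrt N)$ in probability. By the central limit theorem the bound tends to $1-Q(u/\sqrt V)$.

{\em Upper bound.} Let $\widehat q$ be the empirical distribution of the labels and let $\tau=N^4/n$. Declare the maximizer of $\widehat q(y)p_y(x)$ among the words with $\widehat q(y)\ge2\tau$, or any word if there are none. By the Chernoff bound, with probability at least $1-2|\A|^Ne^{-N^2/3}$,
\[|\widehat q(y)-q(y)|\le\max(q(y),\tau)/N\qquad\text{for all }y.\]
On this event, for $N\ge3$, every word with $q(y)\ge3\tau$ is retained, and the probability of every retained word is estimated with relative error at most $1/N$. The excess risk is therefore at most
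\[o(1)+\int\max_{y:\,q(y)<3\tau}q(y)p_y(x)\,dx.\]
Let $\pi_y$ be the type of $y$, and let $e^s=n/(N+1)^{|\A|+5}$, so that $s=NC+u\sqrt N+O(\log N)$. Split according to whether $p_y>e^s\bar p_{\pi_y}^{\otimes N}$. There are at most $(N+1)^{|\A|}$ types, so the integral is at most
\begin{equation}\label{eq.meta}
\max_y\P_y\Big(\sum_i\log\frac{p_{y_i}(X_i)}{\bar p_{\pi_y}(X_i)}>s\Big)+3\tau e^s(N+1)^{|\A|}.
\end{equation}
The last term is at most $3/N$. The sum inside the probability has mean $NI(\pi_y)\le NC$ and variance $NV(\pi_y)$. Under $p_a$, the variable $\log(p_a/\bar p_\pi)$ is at most $\log(1/\pi(a))$, and it is below $-v$ with probability at most $e^{-v}$. It follows that $I$ and $V$ are continuous in $\pi$, and that the third absolute moments of the summands add up to at most $KN$.

Pass to a subsequence along which the maximizing types in (\ref{eq.meta}) converge. If the limit is not $\pi^*$, the probability tends to zero by Chebyshev's inequality. If the limit is $\pi^*$, its upper limit is at most $Q(u/\sqrt V)$, by the Berry--Esseen theorem when $V>0$ and by Chebyshev's inequality when $V=0$. This completes the proof.

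\end{document}
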